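# Exact almost sure and minimax constants for the uniform estimation of a rough copula density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation in supremum norm of a multivariate copula density when the margins are unknown. The density is Hölder of order $t$, with constant $L$, in its first variable, and of orders $t_2,\dots,t_d$ in the others. When $1/t>2+\sum_{m\ge2}1/t_m$, the uncertainty about the first margin governs the attainable error, and we determine this error exactly. In units of $L(\log\log n/(2n))^{t/2}$, the worst-case almost sure error is $1$ for the rank-based linear wavelet estimator, $\Gamma(\frac{1+t}2)\Gamma(1-\frac t2)/\sqrt\pi$ for its best linear filter, and $2^{t-1}$ for the best of all estimators. The last value is attained by a moving midrange of the wavelet estimator. The minimax deviation probabilities converge to the tail of Kolmogorov's distribution. The minimax risk is equivalent to $\frac L2n^{-t/2}\sup\mathbb E\|B-B'\|_\infty^t$, the supremum being over all couplings of two Brownian bridges.

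## 1. Introduction

Let $(X_1,\dots,X_d)$, $d\ge2$, be a random vector with continuous marginal distribution functions $F_1,\dots,F_d$. Its copula is the distribution function of $(F_1(X_1),\dots,F_d(X_d))$, and the Lebesgue density $c$ of this vector, when there is one, is the copula density. Since the margins are rarely known, $c$ is usually estimated from the ranks of the observations.

Kernel estimators of $c$ were studied by Gijbels and Mielniczuk [11] and by Geenens, Charpentier and Paindaveine [9], and orthogonal projections by Ngounou Bakam and Pommeret [18]. Genest, Masiello and Tribouley [10] introduced the rank-based linear wavelet estimator, and Autin, Le Pennec and Tribouley [2] its thresholded versions. The papers [2, 9, 10] all find that, under their assumptions, ranks do as well as direct observations from the copula.

Seck and Mamane [21] considered the supremum norm over isotropic Hölder classes. Following Giné and Nickl [12], they gave an exact almost sure law for the oracle estimator, which uses the true margins. They then bounded the effect of the ranks by Chung's law of the iterated logarithm, and concluded that this effect is negligible and that the linear estimator is optimal.

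Their argument raises a question. *Is Chung's law only a device of the proof, or can it be the true limit on the accuracy of every estimator? If it can, what is the best constant, and does a linear wavelet estimator attain it?*

We answer this question for classes in which each variable has its own regularity. Chung's law is the true limit as soon as one variable is rough enough compared with the others. In that range, the linear wavelet estimator has the optimal almost sure rate, but neither it nor any bounded linear filter of it has the optimal constant. Theorem 3.3 gives the three constants involved. Theorem 3.4 gives the exact minimax deviation probabilities and the exact minimax risk.

Exact minimax constants in supremum norm are due to Korostelev [14] and Donoho [6] for regression and white noise, to Korostelev and Nussbaum [15] for densities, and to Bertin [3] for anisotropic classes. In those problems the constant comes from a balance between bias and noise, and a linear kernel estimator attains it. Here bias and noise are both negligible, and the constants are of a different kind. To our knowledge, no exact minimax constant was known for a copula density with unknown margins. A related error due to unobserved order statistics appears, at the level of rates, in graphon estimation [13].

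Several of our tools are borrowed. The midrange is the central algorithm of optimal recovery [17], and Peng and Yang [19] use it against adversarial perturbations in regression. We also use an equilibrium measure of Pólya and Szegő [20] and McShane's extension formula [16]. Iterated logarithm lower bounds for estimating a real parameter go back to Farrell [8]; see also Duchi and Haque [7].

Section 2 defines the estimators. Section 3 states the results and proves the upper bounds. Appendix A lists the classical facts that we use, Appendix B proves Proposition 3.1, and Appendix C proves the lower bounds.

## 2. Wavelet setting and estimation procedures

Put $I=[0,1]$, and write $\mathbf u=(u_1,\mathbf u')$ for points of $I^d$. The supremum norm is denoted by $\|\cdot\|$. Let $(\phi_{j,l})_l$ be the orthonormal scaling functions at level $j\ge0$ of a multiresolution analysis of $L_2(I)$, and let
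$$K_j(x,y)=\sum_l\phi_{j,l}(x)\phi_{j,l}(y).$$

Let $\mathbf X_1,\mathbf X_2,\dots$ be independent copies of $(X_1,\dots,X_d)$, and let $F_{mn}$ be the empirical distribution function of $X_{1m},\dots,X_{nm}$. Set $U_{im}=F_m(X_{im})$ and $\hat U_{im}=F_{mn}(X_{im})$. For levels $j_1,\dots,j_d$ depending on $n$, the rank-based linear wavelet estimator is
$$\hat c_n(\mathbf u)=\frac1n\sum_{i=1}^n\mathbf K(\hat{\mathbf U}_i,\mathbf u),\qquad \mathbf K(\mathbf s,\mathbf u)=\prod_{m=1}^dK_{j_m}(s_m,u_m).\tag{1}$$
Equal levels give the estimator of [10, 21]. For $x\notin I$, we define $\hat c_n(x,\mathbf u')$ by replacing $x$ with the nearest point of $I$.

A *linear filter* of $\hat c_n$ is a sequence of estimators
$$T_n(\mathbf u)=\int_{I^d}\hat c_n(\mathbf s)\,\mu_{n,\mathbf u}(d\mathbf s),\tag{2}$$
where the $\mu_{n,\mathbf u}$ are non-random signed measures whose total variations are bounded uniformly in $n$ and $\mathbf u$. Under hypothesis (H.1) below, all linear wavelet estimators with coarser levels are of this form.

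Two modifications of $\hat c_n$ will be optimal. For $0<t<1$, let $\nu$ be the probability measure on $[-1,1]$ with density proportional to $(1-y^2)^{-(1+t)/2}$. The first modification is the linear filter
$$\hat c_n^{\,\rm lin}(\mathbf u)=\int\hat c_n(u_1+\delta_ny,\mathbf u')\,\nu(dy),\qquad \delta_n=\sqrt{\frac{\log\log n}{2n}}.\tag{3}$$
The second is the moving midrange with half-width $\delta$:
$$\hat c^{\,\rm mid}_{n,\delta}(\mathbf u)=\frac12\Big[\sup_{|y|\le\delta}\hat c_n(u_1+y,\mathbf u')+\inf_{|y|\le\delta}\hat c_n(u_1+y,\mathbf u')\Big].\tag{4}$$

## 3. Asymptotic behaviour of the estimators

For a function $f$ of one variable and $s=N+\alpha$, with $N\ge0$ an integer and $0<\alpha\le1$, put
$$[f]_\alpha=\sup_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|^\alpha},\qquad \|f\|_{(s)}=\sum_{k=0}^N\|f^{(k)}\|+[f^{(N)}]_\alpha.$$
Fix $t=t_1\in(0,1]$, $t_2,\dots,t_d\ge t$, $L>0$ and $M>1$. Let $\mathcal C$ be the set of copula densities on $I^d$ such that

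- every section $f$ in the first variable satisfies $[f]_t\le L$;
- for $m\ge2$, every section $f$ in the $m$-th variable satisfies $\|f\|_{(t_m)}\le M$.

Let $\mathcal P$ be the set of laws on $\mathbb R^d$ with continuous margins and with copula density $c\in\mathcal C$. The symbol $\lesssim$ hides constants that depend only on $\mathcal C$ and on the wavelet basis.

Let $G_n$ be the empirical distribution function of $U_{11},\dots,U_{n1}$, and define
$$\Delta_n(x)=G_n(x)-x,\qquad Q_n(y)=\inf\{x\in I:G_n(x)\ge y\}.$$
We compare $\hat c_n$ with a randomly warped version of $c$:
$$\hat c_n-c=(\hat c_n-c_n^\circ)+(c_n^\circ-c),\qquad c_n^\circ(\mathbf u)=c(Q_n(u_1),\mathbf u').\tag{5}$$
Put $\lambda_n=(\log n)/n$ and
$$\varepsilon_n=\sqrt{\lambda_n2^{j_1+\dots+j_d}}+\sum_{m=1}^d2^{-j_mt_m}.$$
Our hypotheses are the following.

- **(H.1)** There is $D_0$ such that $K_j(x,y)=0$ for $|x-y|>D_02^{-j}$, and the supremum norm plus the total variation of $K_j(\cdot,y)$ is at most $D_02^j$.
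- **(H.2)** $\int_IK_j(x,y)p(x)\,dx=p(y)$ for every polynomial $p$ of degree less than $\max_mt_m$.
- **(H.3)** $1/t>2+\sum_{m=2}^d1/t_m$.
- **(H.4)** $\varepsilon_n=o(n^{-t/2})$.

*Remark 1.* Hypotheses (H.1) and (H.2) hold for the bases of Cohen, Daubechies and Vial [5] of sufficiently high order. They hold for the Haar basis when all $t_m\le1$. Let
$$\psi_n=\lambda_n^{1/(2+\gamma)},\qquad\gamma=\sum_{m=1}^d1/t_m,$$
be the usual anisotropic rate. The usual levels, $2^{-j_mt_m}\asymp\psi_n$, give $\varepsilon_n\asymp\psi_n$. Hypothesis (H.3) says that $t/2<1/(2+\gamma)$, so these levels then satisfy (H.4). It also implies $t<1/2$ and $t<t_m$ for $m\ge2$. For $d=2$ and $t_2=2$, it reads $t<2/5$.

The next proposition controls the first term of (5).

**Proposition 3.1.** *Assume (H.1), (H.2), $n\ge2$ and $\lambda_n2^{j_1+\dots+j_d}\le1$. For each $P\in\mathcal P$ there is an event $\Omega_n$, of probability at least $1-n^{-2}$, on which*
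$$\|\hat c_n-c_n^\circ\|\lesssim\varepsilon_n+\sum_{m=2}^d\lambda_n^{(t_m\wedge1)/2}\tag{6}$$
*and, for all $x,y\in I$,*
$$|\Delta_n(y)-\Delta_n(x)|+|Q_n(y)-Q_n(x)-(y-x)|\lesssim\sqrt{\lambda_n|y-x|}+\lambda_n,\tag{7}$$
$$|Q_n(G_n(x))-x|\lesssim\lambda_n.\tag{8}$$

**Proof.** See Appendix B.

By the Borel–Cantelli lemma, $\Omega_n$ almost surely occurs for all large $n$. Taking $x=0$ in (7) shows that, on $\Omega_n$, both $\|\Delta_n\|$ and $\sup_y|Q_n(y)-y|$ are $\lesssim\sqrt{\lambda_n}$.

**Lemma 3.2.** *Assume (H.1)–(H.4). There are numbers $\eta_n=o(n^{-t/2})$, not depending on $P$, such that for large $n$, on $\Omega_n$, we have $\|\hat c_n-c_n^\circ\|\le\eta_n$ and*
$$|\hat c_n(x,\mathbf u')-\hat c_n(y,\mathbf u')|\le L|x-y|^t+\eta_n\quad\text{if }|x-y|\le n^{-1/2}\log n,\tag{9}$$
$$|\hat c_n(u_1+\Delta_n(u_1),\mathbf u')-c(\mathbf u)|\le\eta_n\quad\text{for all }\mathbf u\in I^d.\tag{10}$$

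**Proof.** The right side of (6) is $o(n^{-t/2})$, because $t_m\wedge1>t$ for $m\ge2$. In (9) we may assume $x,y\in I$. By (7),
$$|Q_n(x)-Q_n(y)|\le|x-y|+O(n^{-3/4}\log n),$$
and (9) follows from the subadditivity of $z\mapsto z^t$. Inequality (10) follows from (6) and (8). $\square$

For a sequence of estimators $T=(T_n)$, let $A(T)$ be the least $a\in[0,\infty]$ such that
$$\limsup_{n\to\infty}\frac{\|T_n-c\|}{L\delta_n^t}\le a\quad\text{almost surely, for every }P\in\mathcal P.$$
An estimator may use the whole sample $\mathbf X_1,\dots,\mathbf X_n$, and not only the ranks. Finally, set
$$\Lambda_t=\frac1{\sqrt\pi}\,\Gamma\Big(\frac{1+t}2\Big)\Gamma\Big(1-\frac t2\Big).$$
By (A.7) below, $2^{t-1}<\Lambda_t<1$.

**Theorem 3.3.** *Assume (H.1)–(H.4).*

1. *The linear wavelet estimator satisfies $A(\hat c)=1$.*
2. *The minimum of $A(T)$ over all linear filters (2) is $\Lambda_t$. It is attained by $\hat c_n^{\,\rm lin}$.*
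3. *The minimum of $A(T)$ over all sequences of estimators is $2^{t-1}$. It is attained by $\hat c^{\,\rm mid}_{n,\delta_n}$.*

**Proof.** The lower bounds are proved in Appendix C. For the upper bounds, we work on $\Omega_n$ with $n$ large. All shifts below are $O(\sqrt{\lambda_n})$, so (9) applies to them. Together with (10), it gives, for any such shift $y$,
$$|\hat c_n(u_1+y,\mathbf u')-c(\mathbf u)|\le L|y-\Delta_n(u_1)|^t+2\eta_n.\tag{11}$$
Taking $y=0$, we get $\|\hat c_n-c\|\le L\|\Delta_n\|^t+2\eta_n$.

By (A.7), $\int|x-y|^t\nu(dy)\le\Lambda_t+(|x|-1)_+^t$ for every real $x$. Integrating (11) therefore gives
$$\|\hat c_n^{\,\rm lin}-c\|\le\Lambda_tL\delta_n^t+L(\|\Delta_n\|-\delta_n)_+^t+2\eta_n.$$

By (9), the values of $\hat c_n$ in the window of (4) lie in an interval of length at most $L(2\delta)^t+\eta_n$. The midrange is within half this length of each of them. Applying (11) at the point $y\in[-\delta,\delta]$ nearest to $\Delta_n(u_1)$, we obtain, for $\delta\le\sqrt{\lambda_n}$,
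$$\|\hat c^{\,\rm mid}_{n,\delta}-c\|\le2^{t-1}L\delta^t+L(\|\Delta_n\|-\delta)_+^t+3\eta_n.\tag{12}$$
By Chung's law (A.2), $(\|\Delta_n\|-\delta_n)_+=o(\delta_n)$ almost surely. The three upper bounds follow. $\square$

We now consider a fixed sample size. Let $B$ be a Brownian bridge on $I$, and define
$$\kappa_t=\frac12\sup\mathbb E\|B-B'\|^t,$$
where the supremum is over all joint laws under which $B$ and $B'$ are both Brownian bridges.

**Theorem 3.4.** *Assume (H.3). With infima taken over all estimators, we have, for every $x>0$,*
$$\lim_{n\to\infty}\inf_{T_n}\sup_{P\in\mathcal P}\mathbb P\Big(\|T_n-c\|>2^{t-1}L\Big(\frac x{\sqrt n}\Big)^t\Big)=\mathbb P(\|B\|>x)=2\sum_{k\ge1}(-1)^{k-1}e^{-2k^2x^2},\tag{13}$$
*and*
$$\lim_{n\to\infty}n^{t/2}\inf_{T_n}\sup_{P\in\mathcal P}\mathbb E\|T_n-c\|=L\kappa_t.\tag{14}$$
*Both limits are unchanged if only rank-based estimators are allowed.*

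**Proof.** The lower bounds are again in Appendix C. Choose a basis and levels satisfying (H.1), (H.2) and (H.4). Note that the law of $\Delta_n$ does not depend on $P$.

For (13), take $0<x'<x$ and use the midrange with $\delta=x'/\sqrt n$. For large $n$, (12) shows that its error is at most $2^{t-1}L(x/\sqrt n)^t$ on $\Omega_n\cap\{\sqrt n\|\Delta_n\|\le x'\}$. Apply Donsker's theorem and let $x'\uparrow x$.

For (14), fix $\epsilon>0$. Choose a measurable map $\chi_0$ from $C(I)$ to a finite subset $\{b_1,\dots,b_N\}$ of $C(I)$ such that $\mathbb E\|B-\chi_0(B)\|^t\le\epsilon$. Put $p_i=\mathbb P(\chi_0(B)=b_i)$.

Every coupling $(\pi_{ik})$ of $p$ with itself lifts to a coupling of two bridges: draw $(i,k)$, then draw $B$ and $B'$ from their conditional laws given $\chi_0(B)=b_i$ and $\chi_0(B')=b_k$. Hence
$$\sum_{i,k}\pi_{ik}\|b_i-b_k\|^t\le2\kappa_t+2\epsilon.$$
By duality (A.6), there are numbers $r_i$ such that
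$$r_i+r_k\ge\|b_i-b_k\|^t\quad\text{for all }i,k,\qquad\sum_ip_ir_i\le\kappa_t+\epsilon.\tag{15}$$
Define
$$\hat c_n^{(i)}(\mathbf u)=\hat c_n\big(u_1+n^{-1/2}b_i(u_1),\mathbf u'\big),\qquad T_n=\min_i\big[\hat c_n^{(i)}+Ln^{-t/2}r_i\big].$$
On $\Omega_n$, (9) and (15) give, for all $i$ and $k$,
$$\hat c_n^{(i)}+Ln^{-t/2}r_i\ge\hat c_n^{(k)}-Ln^{-t/2}r_k-\eta_n.$$
Thus $\|T_n-\hat c_n^{(k)}\|\le Ln^{-t/2}r_k+\eta_n$ for every $k$. By (11),
$$\|T_n-c\|\le Ln^{-t/2}\,\Phi(\sqrt n\Delta_n)+3\eta_n,\qquad\Phi(b)=\min_k\big(r_k+\|b-b_k\|^t\big).$$
The functional $\Phi$ is continuous, and $0\le\Phi(b)\le\Phi(0)+\|b\|^t$. By (A.2),
$$\mathbb E\Phi(\sqrt n\Delta_n)\longrightarrow\mathbb E\Phi(B)\le\kappa_t+2\epsilon.$$
Finally, $\|\hat c_n\|\lesssim2^{j_1+\dots+j_d}\lesssim n$ always, so the complement of $\Omega_n$ contributes $O(1/n)$ to the risk. Let $\epsilon\to0$. $\square$

*Remark 2.* Hypothesis (H.3) is the exact range in which unknown margins rule out the rate $\psi_n$. With known margins, the oracle estimator has almost sure error $O(\psi_n)$, by Steps 1 and 3 of Appendix B with $c$ in place of $c_n^\circ$. Under (H.3), this is smaller than $n^{-t/2}$ by a power of $n$. If (H.3) fails, then $\|c_n^\circ-c\|\lesssim\lambda_n^{t/2}\le\psi_n$ on $\Omega_n$, and (6) gives $\|\hat c_n-c\|=O(\psi_n)$ almost surely for the usual levels. Isotropic classes fall in this second case, in agreement with the conclusion of [21].

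*Remark 3.* We have no closed form for $\kappa_t$, but it lies in a narrow interval:
$$2^{t-1}\mathbb E\|B\|^t<\kappa_t\le2^{t-1}(\mathbb E\|B\|)^t=2^{t-1}\big(\sqrt{\pi/2}\,\log2\big)^t.$$
The upper bound follows from the triangle inequality and Jensen's inequality. The left side is the value of the coupling $B'=-B$. This coupling is not optimal: exchanging partners between equal small masses near $(0,0)$ and near $(b,-b)$, with $b\ne0$, raises their total cost from about $2^t\|b\|^t$ to about $2\|b\|^t$. In particular, (14) is strictly larger than the value obtained by integrating (13).

For $t=1/4$, the bounds give $0.569<\kappa_t<0.575$. The three constants of Theorem 3.3 are then $1$, about $0.882$ and about $0.595$.

*Remark 4.* The estimator $\hat c^{\,\rm mid}_{n,\delta_n}$ does not use $L$, and it uses the regularities only through (H.2) and (H.4). The proofs in Appendix C show that all the constants remain the same if $F_2,\dots,F_d$ are known and $F_1$ is known to have a density within any fixed uniform distance of the uniform density.

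## Appendix A: Classical results used in the proofs

**(A.1) Bernstein's inequality.** If $S$ is binomial$(n,p)$ and $x>0$, then
$$\mathbb P\big(|S/n-p|>\sqrt{2px/n}+x/n\big)\le2e^{-x}.$$

**(A.2) The uniform empirical process.** By the laws of Chung [4] and Khinchin, almost surely,
$$\limsup_n\|\Delta_n\|/\delta_n=\limsup_n|\Delta_n(1/2)|/\delta_n=1.$$
By Donsker's theorem, $\sqrt n\Delta_n$ converges weakly to $B$ for the supremum norm. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup_nn\,\mathbb E\|\Delta_n\|^2<\infty$.

**(A.3) Bernstein–von Mises theorem** [23, Section 10.2]. Give the uniform prior to an open set $\Theta\subset\{0<\theta_1<\dots<\theta_{q-1}<1\}$, and put $\theta_0=0$, $\theta_q=1$. Observe $n$ multinomial trials with cell probabilities $\theta_l-\theta_{l-1}$, and let $\bar\theta_n$ be the vector of cumulative frequencies. Let $\Pi_n$ be the posterior law of the parameter, centred at $\bar\theta_n$ and multiplied by $\sqrt n$. Let $N_\theta$ be the law of $(B(\theta_l))_{0<l<q}$. Then $\mathbb E_\theta\|\Pi_n-N_\theta\|_{TV}\to0$ for each $\theta\in\Theta$.

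**(A.4) Anderson's inequality** [1]. Under a centred Gaussian law, a symmetric convex set has at least the probability of each of its translates.

**(A.5) Lévy's Borel–Cantelli lemma.** Let $(\mathcal F_k)$ be a filtration and $E_k\in\mathcal F_{k+1}$. Almost surely on $\{\sum_k\mathbb P(E_k\mid\mathcal F_k)=\infty\}$, infinitely many $E_k$ occur.

**(A.6) Transport duality.** Let $p$ be a finite probability vector and $(w_{ik})$ a symmetric matrix. With the maximum taken over couplings of $p$ with itself,
$$\max_\pi\sum_{i,k}\pi_{ik}w_{ik}=2\min\Big\{\sum_ip_ir_i:\ r_i+r_k\ge w_{ik}\text{ for all }i,k\Big\}.$$
This is linear programming duality, after averaging the two dual vectors.

**(A.7) The Pólya–Szegő identity** [20]. For $0<t<1$, the potential $V(x)=\int|x-y|^t\nu(dy)$ equals $\Lambda_t$ on $[-1,1]$.

Indeed, $V$ is absolutely continuous, with derivative $t\int\operatorname{sgn}(x-y)|x-y|^{t-1}\nu(dy)$. For $|x|<1$, the substitution $y=(x+s)/(1+xs)$ turns this into a multiple of
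$$\int_{-1}^1\operatorname{sgn}(s)|s|^{t-1}(1-s^2)^{-(1+t)/2}ds=0.$$
The value $V(0)$ is a ratio of two beta integrals and equals $\Lambda_t$. Since $V(0)<1$ and $V(1)+V(-1)>2^t$, we have $2^{t-1}<\Lambda_t<1$.

## Appendix B: Proof of Proposition 3.1

We use oscillation bounds for empirical measures, in the manner of Stute [22]. Write $\lambda=\lambda_n$, $h_m=2^{-j_m}$ and $H=\prod_mh_m$, so that $\lambda\le H\le h_m$. Let $e_n$ be the right side of (6). Let $P_c$ be the law of $\mathbf U_1$, and let $P_n$ and $\hat P_n$ be the empirical measures of the $\mathbf U_i$ and of the $\hat{\mathbf U}_i$. A box is a product of intervals of any type. We discard the null event on which there are ties or some $U_{im}$ is rational.

**Step 1: the event $\Omega_n$.** Apply (A.1), with $x=(4d+3)\log n$, to the closed boxes in $I^d$ whose vertices lie on the grid of mesh $1/n$. There are at most $n^{4d}$ of them. Let $\Omega_n$ be the event that none of these deviations occurs. Its probability is at least $1-n^{-2}$.

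Since the margins of $P_c$ are uniform, each box lies, up to grid hyperplanes, between two grid boxes whose probabilities differ by at most $2d/n$. The smaller of the two may be empty. Hence, on $\Omega_n$,
$$|P_n(R)-P_c(R)|\lesssim\sqrt{\lambda P_c(R)}+\lambda\quad\text{for every box }R.\tag{16}$$

Let $G^m$ and $Q^m$ be the empirical distribution and quantile functions of $U_{1m},\dots,U_{nm}$. By (16),
$$|G^m(y)-G^m(x)-(y-x)|\lesssim\sqrt{\lambda|y-x|}+\lambda.$$
This implies $|y-x|\lesssim|G^m(y)-G^m(x)|+\lambda$. We may therefore replace $|y-x|$ under the square root by $|G^m(y)-G^m(x)|$. Now use
$$|G^m(Q^m(y))-y|\le1/n,\qquad G^m\circ Q^m\circ G^m=G^m.$$
This gives (7) and (8), for every coordinate $m$.

**Step 2: boxes of ranks.** Let $R\subset I^d$ be a box with endpoints $a_m\le b_m$, where $b_m-a_m\le2D_0h_m$. Put
$$R'=\prod_m[Q^m(a_m),Q^m(b_m)],\qquad v_m=Q^m(a_m)-a_m.$$
In each coordinate, the conditions $\hat{\mathbf U}_i\in R$ and $\mathbf U_i\in R'$ differ for at most two indices $i$. Thus $|\hat P_n(R)-P_n(R')|\le2d/n$.

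By Step 1, the $m$-th side lengths of $R$ and $R'$ differ by $O(\sqrt{\lambda h_m})=O(h_m)$. Since $c\le M$, we have $P_c(R')\lesssim H$, and (16) gives $|P_n(R')-P_c(R')|\lesssim\sqrt{\lambda H}$. Moreover, the symmetric difference of $R'$ and $R+\mathbf v$ has volume
$$\lesssim\sum_m\sqrt{\lambda h_m}\,H/h_m\lesssim\sqrt{\lambda H}.$$
Extend $c$ to $\mathbb R^d$ by nearest-point projection onto $I^d$. We have shown that
$$\Big|\hat P_n(R)-\int_Rc(\mathbf s+\mathbf v)\,d\mathbf s\Big|\lesssim\sqrt{\lambda H}.$$
For $\mathbf s\in R$, Step 1 gives $|s_1+v_1-Q_n(s_1)|\lesssim h_1$ and $|v_m|\lesssim\sqrt\lambda$. For $m\ge2$, the function $c$ is Hölder of order $t_m\wedge1$ in its $m$-th variable, with constant $M$. Therefore $|c(\mathbf s+\mathbf v)-c_n^\circ(\mathbf s)|\lesssim e_n$, and
$$\Big|\hat P_n(R)-\int_Rc_n^\circ\Big|\lesssim He_n.\tag{17}$$

**Step 3: from boxes to wavelets.** Fix $\mathbf u$. By (H.1), on $I\cap[u_m-D_0h_m,u_m+D_0h_m]$ the function $K_{j_m}(\cdot,u_m)$ is the difference of two nonnegative nondecreasing functions bounded by $D_0/h_m$. Each of them is the integral of the indicators of its upper level sets, which are intervals. So $\mathbf K(\cdot,\mathbf u)$ is a signed mixture of indicators of boxes as in Step 2, with total mass at most $(2D_0)^d/H$. By (17),
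$$\Big|\hat c_n(\mathbf u)-\int\mathbf K(\mathbf s,\mathbf u)\,c(Q_n(s_1),\mathbf s')\,d\mathbf s\Big|\lesssim e_n.$$
On the support of the kernel, $|Q_n(s_1)-Q_n(u_1)|\lesssim h_1$. Also, $\int|K_j(x,y)|\,dx\le2D_0^2$. We may thus replace $Q_n(s_1)$ by $Q_n(u_1)$ at a cost $O(h_1^t)$. Next, by (H.2) and Taylor's formula, integration in $s_m$ replaces $s_m$ by $u_m$ at a cost $O(h_m^{t_m})$, successively for $m=2,\dots,d$. The remaining kernel integrates to one, and (6) follows. $\square$

## Appendix C: Proofs of the lower bounds

### A parametric submodel

Put $\chi(y)=1-2y$ and $a_0=\min\{1,(M-1)/3\}$. For $g:I\to\mathbb R$, set $c[g](\mathbf u)=1+g(u_1)\chi(u_2)$. Directly from the definition of $\mathcal C$,
$$\int_Ig=0,\quad\|g\|\le a_0,\quad[g]_t\le L\quad\Longrightarrow\quad c[g]\in\mathcal C.\tag{18}$$

Fix an integer $q\ge2$ and $\epsilon\in(0,1)$, and put $L_\epsilon=(1-\epsilon)^2L$. Choose $0<a\le1/(2q)$ with $La^t\le a_0$. Define
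$$g(x)=(1-\epsilon)L\min\{\operatorname{dist}(x,q^{-1}\mathbb Z),a\}^t-\bar g,$$
where the constant $\bar g$ makes the integral of $g$ vanish on each cell $[(l-1)/q,l/q]$.

Let $\Theta=\{\theta:\max_{0<l<q}|\theta_l-l/q|<\zeta\}$, where $\zeta>0$ is any number with $2q\zeta\le\epsilon$ and $2\zeta\le(1-\epsilon)a$. Let $F_\theta$ be linear on each cell, with $F_\theta(l/q)=\theta_l$ for $0\le l\le q$. Its slopes lie in $[1-\epsilon,1+\epsilon]$. Let $P_\theta$ be the law on $I^d$ with density $F_\theta'(x_1)\,c[g](\mathbf x)$.

**Lemma C.1.** *Each $P_\theta$ belongs to $\mathcal P$, and the copula densities $c_\theta$ satisfy*
$$\|c_\theta-c_{\theta'}\|\ge L_\epsilon\max_l|\theta_l-\theta_l'|^t.\tag{19}$$
*As a function of $\theta$, the likelihood of the sample is proportional to the multinomial likelihood of the cell counts of $X_{11},\dots,X_{n1}$.*

**Proof.** The first margin of $P_\theta$ is $F_\theta$. The others are uniform, since $\int gF_\theta'=0$. Hence $c_\theta=c[g\circ F_\theta^{-1}]$. As $[g\circ F_\theta^{-1}]_t\le(1-\epsilon)^{1-t}L$, (18) shows that $c_\theta\in\mathcal C$.

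The distance between $F_{\theta'}^{-1}(\theta_l)$ and $l/q=F_{\theta'}^{-1}(\theta_l')$ is at least $|\theta_l-\theta_l'|/(1+\epsilon)$ and at most $a$. Evaluating $c_{\theta'}-c_\theta$ at $(\theta_l,0,\dots,0)$ gives (19).

The last assertion holds because $c[g]$ does not depend on $\theta$. $\square$

### Lower bounds in Theorem 3.4

Give $\Theta$ the uniform prior, and use the notation of (A.3). Given an estimator $T_n$ and the sample, define
$$r(z)=\frac{n^{t/2}}{L_\epsilon}\big\|T_n-c_{\bar\theta_n+z/\sqrt n}\big\|,\qquad z\in\mathbb R^{q-1},$$
with $r(z)=\infty$ when $\bar\theta_n+z/\sqrt n\notin\Theta$. By (19),
$$r(z)+r(z')\ge\max_l|z_l-z_l'|^t.\tag{20}$$
Let $w$ be a bounded nondecreasing function on $[0,\infty]$. The maximal risk is at least the Bayes risk, which is the mean of the posterior risk. By (A.3) and dominated convergence,
$$\sup_{P\in\mathcal P}\mathbb E\,w\Big(\frac{n^{t/2}\|T_n-c\|}{L_\epsilon}\Big)\ge\frac1{|\Theta|}\int_\Theta\mathbb E_\theta\Big[\int w(r)\,dN_\theta\Big]d\theta-o(1),\tag{21}$$
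where the $o(1)$ does not depend on $T_n$. For a continuous function $f$, let $\omega_q(f)$ be its modulus of continuity at $2/q$. For every $\theta\in\Theta$, we have $\max_l|f(\theta_l)|\ge\|f\|-\omega_q(f)$.

To prove (13), put $x_\epsilon=x(L/L_\epsilon)^{1/t}$, and let $w$ be the indicator of $(2^{t-1}x_\epsilon^t,\infty]$. By (20), each coordinate projection of the set $\{r\le2^{t-1}x_\epsilon^t\}$ has diameter at most $2x_\epsilon$. This set is therefore contained in a cube of side $2x_\epsilon$. By (A.4),
$$\int w(r)\,dN_\theta\ge\mathbb P\Big(\max_l|B(\theta_l)|>x_\epsilon\Big)\ge\mathbb P\big(\|B\|-\omega_q(B)>x_\epsilon\big).$$
Insert this in (21). Let $n\to\infty$, then $q\to\infty$, and then $\epsilon\to0$.

To prove (14), take $w(y)=y\wedge D$ with $D>0$, and let $(B,B')$ be any coupling of two bridges. Apply (20) to $z=(B(\theta_l))_l$ and $z'=(B'(\theta_l))_l$, and take expectations with the sample fixed. This gives
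$$2\int(r\wedge D)\,dN_\theta\ge\mathbb E\Big[\big(\|B-B'\|-\omega_q(B-B')\big)_+^t\wedge D\Big].$$
Insert this in (21). Let $n\to\infty$, then $q,D\to\infty$, and then $\epsilon\to0$. Finally, take the supremum over couplings. $\square$

### Lower bound in Theorem 3.3(1)

Take $q=2$ and $\theta=1/2$, so that $c=c[g]$. By (10), almost surely for large $n$,
$$\|\hat c_n-c\|\ge|c(G_n(1/2),\mathbf 0)-c(1/2,\mathbf 0)|-\eta_n=(1-\epsilon)L|\Delta_n(1/2)|^t-\eta_n.$$
By (A.2), $A(\hat c)\ge1-\epsilon$, and $\epsilon$ is arbitrary. $\square$

In the two remaining proofs, we put $n_k=k!$ and $\rho_k=\delta_{n_k}$. Then $2n_k\rho_k^2\sim\log k$ and $\rho_{k+1}/\rho_k\to0$.

### Lower bound in Theorem 3.3(2)

Let $T$ be a linear filter whose measures have total variation at most $D$. Fix $\epsilon\in(0,1)$. We construct one density that contains, at each scale $\rho_k$, a cusp on which $T_{n_k}$ performs badly.

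**Step 1: a family of cusps with mean zero.** Put $R=\epsilon^{-1/t}$ and $\tau(x)=\min\{1,(2-|x|/R)_+\}$, so that $[\tau]_t\le\epsilon$. Let $\tilde x$ be the point of $[-1,1]$ nearest to $x$. For $|b|\le1$, define
$$f_b(x)=\big(|\tilde x-b|^t-\Lambda_t\big)\tau(x),\qquad x\in\mathbb R.$$
This function vanishes outside $[-2R,2R]$. By (A.7),
$$\|f_b\|\le1,\qquad[f_b]_t\le1+\epsilon,\qquad f_b(b)=-\Lambda_t,\qquad\int f_b(x)\,\nu(db)=0\ \text{ for all }x.$$
Let $z_k=1/2+2^{-k}$, $\mathbf u^k=(z_k,0,\dots,0)$ and $\mu_k=\mu_{n_k,\mathbf u^k}$. By the last identity and Fubini's theorem, there is a non-random $b_k\in[-1,1]$ with
$$\int f_{b_k}\Big(\frac{s_1-z_k}{\rho_k}\Big)\chi(s_2)\,\mu_k(d\mathbf s)\ge0.\tag{22}$$

**Step 2: the density.** For signs $\sigma_k\in\{-1,1\}$, define
$$g_k(x)=\rho_k^t\,f_{b_k}\Big(b_k+\frac{x-z_k}{\rho_k}\Big)-\bar g_k,\qquad g^\sigma=(1-\epsilon)L\sum_{k\ge k_0}\sigma_kg_k.$$
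The constant $\bar g_k=O(\rho_k^{1+t})$ is chosen so that $\int_Ig_k=0$.

The function $g_k+\bar g_k$ is supported within distance $(2R+1)\rho_k=o(2^{-k})$ of $z_k$. Take $k_0$ large. If $x$ and $y$ lie in the supports with indices $k<k'$, then $|x-y|\ge2^{-k-2}$, and the sum $\sum_i\sigma_ig_i$ changes by at most $2\rho_k^t\le|x-y|^t$ between them. For any other pair of points, at most one term of the sum changes. Hence $[g^\sigma]_t\le(1-\epsilon^2)L$. Also $\|g^\sigma\|\le a_0$ for $k_0$ large. By (18), $c[g^\sigma]\in\mathcal C$ for every $\sigma$.

**Step 3: the required shifts occur.** Put $Y_k=\Delta_{n_k}(1/2)/\rho_k$. We claim that
$$\liminf_k|Y_k-b_k|=0\quad\text{almost surely}.\tag{23}$$
The variables $W_k=n_k\Delta_{n_k}(1/2)-n_{k-1}\Delta_{n_{k-1}}(1/2)$ are independent centred binomials, with $n_k(1-1/k)$ trials and success probability $1/2$. By (A.2), $Y_k=W_k/(n_k\rho_k)+o(1)$ almost surely.

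For a centred binomial with $N$ trials and success probability $1/2$, the de Moivre–Laplace theorem gives point masses equivalent to $\sqrt{2/(\pi N)}\,e^{-2x^2/N}$, uniformly for $|x|\le N^{3/5}$. Thus, for $0<\beta<1$,
$$\mathbb P\big(|W_k-\beta b_kn_k\rho_k|\le\sqrt{n_k}\big)\ge k^{-\beta^2-o(1)}.$$
These probabilities are not summable. The second Borel–Cantelli lemma gives $\liminf_k|Y_k-b_k|\le1-\beta$, and (23) follows.

**Step 4: the error caused by one cusp.** For a bounded function $f$ on $I$, put
$$\ell_k(f)=\int f(Q_{n_k}(s_1))\chi(s_2)\,\mu_k(d\mathbf s)-f(z_k).$$
Almost surely, (7) holds at $n=n_k$ for all large $k$. Also, $Q_n(s)=s-\Delta_n(Q_n(s))+O(1/n)$ and $2^{-k}\log n_k\to0$. Hence, uniformly for $|s-z_k|\le2^{-k}$,
$$Q_{n_k}(s)=s-\rho_kY_k+o(\rho_k).$$
For $|s-z_k|>2^{-k}$ and $k$ large, both $g_k(Q_{n_k}(s))+\bar g_k$ and $f_{b_k}((s-z_k)/\rho_k)$ vanish. Consequently,
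$$\sup_{s\in I}\Big|\rho_k^{-t}g_k(Q_{n_k}(s))-f_{b_k}\Big(\frac{s-z_k}{\rho_k}\Big)\Big|\le2|Y_k-b_k|^t+o(1).$$
Since $\rho_k^{-t}g_k(z_k)\to-\Lambda_t$, (22) yields
$$\rho_k^{-t}\ell_k(g_k)\ge\Lambda_t-2D|Y_k-b_k|^t-o(1).$$
By (23), there is almost surely an infinite set $\mathcal K$ of indices along which $\liminf\rho_k^{-t}\ell_k(g_k)\ge\Lambda_t$.

**Step 5: the choice of signs.** Define
$$Z_k(\sigma)=\mu_k(I^d)-1+(1-\epsilon)L\sum_{i=k_0}^k\sigma_i\ell_k(g_i).$$
The functionals $\ell_k$ and the set $\mathcal K$ depend only on the sequence $(U_{i1})$, whose law is the same for every copula. Fix this sequence, and let the $\sigma_k$ be independent fair signs. Given the earlier signs, $\sigma_k$ agrees with the sign of the sum of the other terms of $Z_k$ with probability $1/2$, where zero is counted as positive. Almost surely this happens for infinitely many $k\in\mathcal K$. By Fubini's theorem, there is a non-random $\sigma$ such that
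$$\limsup_k\rho_k^{-t}|Z_k(\sigma)|\ge(1-\epsilon)L\Lambda_t\quad\text{almost surely}.$$

Now let the observations have density $c=c[g^\sigma]$. By Lemma 3.2, replacing $\hat c_n$ with $c_n^\circ$ in (2) changes $T_n$ by at most $D\eta_n$, almost surely for large $n$. Moreover, $\sum_{i>k}\|g_i\|=o(\rho_k^t)$. Therefore
$$T_{n_k}(\mathbf u^k)-c(\mathbf u^k)=Z_k(\sigma)+o(\rho_k^t)\quad\text{almost surely}.$$
Thus $A(T)\ge(1-\epsilon)\Lambda_t$, and $\epsilon$ is arbitrary. $\square$

### Lower bound in Theorem 3.3(3)

Suppose that $A(T)<2^{t-1}$. Choose $\epsilon>0$ and $0<\beta<\beta'<1$ such that $LA(T)<2^{t-1}L_\epsilon\beta^t$. Use the submodel with $q=2$, and take $\zeta$ so small that
$$v:=\inf_{\theta\in\Theta}4\theta(1-\theta)>\beta'^2.$$
By (19), the set $\{\theta\in\Theta:\|T_n-c_\theta\|<2^{t-1}L_\epsilon(\beta\delta_n)^t\}$ has diameter at most $2\beta\delta_n$. Let $\tau_n$ be the midpoint of its convex hull, or $1/2$ if the set is empty. For each $\theta\in\Theta$, this set contains $\theta$ for all large $n$, almost surely under $P_\theta$. Hence, almost surely,
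$$|\tau_n-\theta|\le\beta\delta_n\quad\text{for all large }n.\tag{24}$$

We contradict (24) under the joint law in which $\theta$ is uniform on $\Theta$. By Lemma C.1, the posterior density is proportional to $\exp(-n\,\mathrm{kl}(\bar\theta_n,y))$ on $\Theta$. Here $\bar\theta_n=F_{1n}(1/2)$, and $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. Taylor's formula gives
$$2(x-y)^2\le\mathrm{kl}(x,y)\le2(x-y)^2/v,\qquad x,y\in\Theta.$$
So, when $\bar\theta_n\in\Theta$, the posterior density at $y\in\Theta$ is at least
$$\sqrt{2n/\pi}\,\exp\big(-2n(y-\bar\theta_n)^2/v\big).\tag{25}$$

Let $\mathcal F_k$ be generated by the first $n_k$ observations. Let $\xi_k\in\{-1,1\}$ be the sign of $\bar\theta_{n_k}-\tau_{n_k}$, with $\xi_k=1$ in case of equality. Since $\bar\theta_n\to\theta\in\Theta$, the interval
$$\{y:\ 0\le\xi_k(y-\bar\theta_{n_k})-\beta'\rho_k\le n_k^{-1/2}\}$$
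almost surely lies in $\Theta$ for large $k$. Integrating (25) over it gives, for large $k$,
$$\mathbb P\big(\xi_k(\theta-\bar\theta_{n_k})\ge\beta'\rho_k\mid\mathcal F_k\big)\ge k^{-\beta'^2/v-o(1)}\ge1/k.$$

Let $S_k$ be the proportion of the $kn_k$ indices $i\in(n_k,n_{k+1}]$ for which $X_{i1}\le1/2$. By Hoeffding's inequality,
$$\mathbb P\big(|S_k-\theta|>n_k^{-1/2}\mid\theta,\mathcal F_k\big)\le2e^{-2k}.\tag{26}$$
The event
$$E_k=\{\xi_k(S_k-\bar\theta_{n_k})\ge\beta'\rho_k-n_k^{-1/2}\}$$
belongs to $\mathcal F_{k+1}$, and the last two bounds show that $\mathbb P(E_k\mid\mathcal F_k)\ge1/(2k)$ for large $k$, almost surely. By (A.5), infinitely many $E_k$ occur. By (26), $|S_k-\theta|\le n_k^{-1/2}$ for all large $k$. Hence, almost surely for infinitely many $k$,
$$|\theta-\tau_{n_k}|\ge\xi_k(\theta-\bar\theta_{n_k})\ge\beta'\rho_k-2n_k^{-1/2}>\beta\rho_k.$$
This contradicts (24), and completes the proof of Theorem 3.3. $\square$

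## References

[1] T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proc. Amer. Math. Soc.* 6 (1955), 170–176.

[2] F. Autin, E. Le Pennec, K. Tribouley, Thresholding methods to estimate copula density, *J. Multivariate Anal.* 101 (2010), 200–222.

[3] K. Bertin, Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes, *Bernoulli* 10 (2004), 873–888.

[4] K. L. Chung, An estimate concerning the Kolmogoroff limit distribution, *Trans. Amer. Math. Soc.* 67 (1949), 36–50.

[5] A. Cohen, I. Daubechies, P. Vial, Wavelets on the interval and fast wavelet transforms, *Appl. Comput. Harmon. Anal.* 1 (1993), 54–81.

[6] D. L. Donoho, Asymptotic minimax risk for sup-norm loss: solution via optimal recovery, *Probab. Theory Related Fields* 99 (1994), 145–170.

[7] J. C. Duchi, S. Haque, An information-theoretic lower bound in time-uniform estimation, arXiv:2402.08794 (2024).

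[8] R. H. Farrell, Asymptotic behavior of expected sample size in certain one sided tests, *Ann. Math. Statist.* 35 (1964), 36–72.

[9] G. Geenens, A. Charpentier, D. Paindaveine, Probit transformation for nonparametric kernel estimation of the copula density, *Bernoulli* 23 (2017), 1848–1873.

[10] C. Genest, E. Masiello, K. Tribouley, Estimating copula densities through wavelets, *Insurance Math. Econom.* 44 (2009), 170–181.

[11] I. Gijbels, J. Mielniczuk, Estimating the density of a copula function, *Comm. Statist. Theory Methods* 19 (1990), 445–464.

[12] E. Giné, R. Nickl, Uniform limit theorems for wavelet density estimators, *Ann. Probab.* 37 (2009), 1605–1646.

[13] O. Klopp, A. B. Tsybakov, N. Verzelen, Oracle inequalities for network models and sparse graphon estimation, *Ann. Statist.* 45 (2017), 316–354.

[14] A. P. Korostelev, An asymptotically minimax regression estimator in the uniform norm up to exact constant, *Teor. Veroyatnost. i Primenen.* 38 (1993), 875–882.

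[15] A. Korostelev, M. Nussbaum, The asymptotic minimax constant for sup-norm loss in nonparametric density estimation, *Bernoulli* 5 (1999), 1099–1118.

[16] E. J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.* 40 (1934), 837–842.

[17] C. A. Micchelli, T. J. Rivlin, A survey of optimal recovery, in *Optimal Estimation in Approximation Theory*, Plenum, 1977, 1–54.

[18] Y. I. Ngounou Bakam, D. Pommeret, Nonparametric estimation of copulas and copula densities by orthogonal projections, arXiv:2010.15351 (2020).

[19] J. Peng, Y. Yang, Minimax rates of convergence for nonparametric regression under adversarial attacks, *Statistica Sinica*, preprint 2024-0298.

[20] G. Pólya, G. Szegő, Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen, *J. Reine Angew. Math.* 165 (1931), 4–49.

[21] C. T. Seck, S. Mamane, Strong uniform convergence rates of the linear wavelet estimator of a multivariate copula density, arXiv:2303.05627 (2023).

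[22] W. Stute, The oscillation behavior of empirical processes: the multivariate case, *Ann. Probab.* 12 (1984), 361–379.

[23] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.
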